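# Sharp Rates in the Law of Large Numbers for Stable Matchings with Conditionally I.I.D. Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwartz and Song (2024) obtain a law of large numbers for one large stable matching when the disagreement among colleges vanishes quickly. We determine how far this restriction can be relaxed if the colleges' priority shocks are i.i.d. given the student's type. There are $n$ i.i.d. students and $m$ colleges, each student finds at most $L$ colleges acceptable, and the shocks may have any size. Up to universal constants, the worst-case mean absolute error of a bounded average of matching outcomes is $\min\{1,mn^{-1/4}\}$ if $L=2$. If $3\le L\le m$, it is $n^{-1/(2\kappa)}$, where $\kappa=L!\,(L-1)^{m-L}$. Hence the law holds uniformly over these markets exactly when $m=o(n^{1/4})$ for lists of length two, $2^m=o(\ln n)$ for lists of length three, and $m!=o(\ln n)$ for unrestricted lists. The lower bounds apply to every stable mechanism. For fixed $m$, under tail and density conditions, we also find the exact dependence of the rate on the size of the shocks.

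## 1. Introduction

Administrative records often cover every participant in a matching market. The observations in such records are dependent, because one student's application can displace a second student, who displaces a third. Schwartz and Song (2024) ask whether averages nevertheless concentrate. They study statistics of the form

$$\hat\theta=\frac1n\sum_{i=1}^n\tau_{Y_i}(X_i),\tag{1}$$

where $X_i$ is student $i$'s observed characteristic, $Y_i$ is her match, and the functions $\tau_j$ are bounded. The target is the finite population quantity $\theta=\mathbf E\hat\theta$.

In their model, college $j$ ranks students by $\lambda(S_i)+\sigma\eta_{ij}$, a common score plus a shock. With the whole market observed, their Corollary 3.1 gives the rate $(\sigma\vee n^{-5/6})\sqrt{n\ln(nm)}$. This is informative only if $\sigma$ vanishes faster than $n^{-1/2}$. They explain why their method needs some such restriction.

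This paper examines how far the law extends when disagreement is large but purely idiosyncratic. We assume that the shocks $\eta_{i1},\dots,\eta_{im}$ are i.i.d. given the student's type $S_i$. Their law may depend on the type, so some students may be harder to evaluate than others. Let $L$ bound the number of colleges that a student finds acceptable. When $\sigma$ is unrestricted, we find the worst-case value of $\mathbf E|\hat\theta-\theta|$ up to universal constants, for all $n$ and all $2\le L\le m$.

| List length | Worst-case error | It tends to zero if and only if |
|---|---|---|
| $L=2$ | $\min\{1,\ m\,n^{-1/4}\}$ | $m=o(n^{1/4})$ |
| $3\le L\le m$ | $n^{-1/(2\kappa)}$, where $\kappa=L!\,(L-1)^{m-L}$ | $\kappa=o(\ln n)$ |

Thus no restriction on $\sigma$ is needed when $m$ is fixed, but convergence can be extremely slow. With five colleges and unrestricted lists, the exact rate is $n^{-1/240}$. Allowing a third acceptable college reduces the permissible number of colleges from about $n^{1/4}$ to about $\log_2\ln n$. For fixed $m$, under the tail and density conditions of Schwartz and Song, we also obtain the exact rate for every $\sigma$. It is of order $n^{-1/2}$ if and only if $\sigma=O(n^{-1/2})$.

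Our upper bounds use an assumption that Schwartz and Song do not make, and Section 3.3.3 shows that neither half of "conditionally i.i.d." can be dropped. Our lower bounds lie inside their model, so they limit every extension of their result. As in their framework, the distribution of types may depend on $n$.

Our method compares two markets through their admission cutoffs. A student who is displaced from one college has a comparable or larger chance of failing at any college with a higher cutoff. Displacement within a group of selective colleges therefore forces some students out of the group. Capacity constraints bound this outflow, and iterating over groups gives the exponent $\kappa$. The examples make every step of the iteration tight.

The cutoff representation comes from Azevedo and Leshno (2016), and our Lemma 3.1 is an approximate form of their lattice argument. They prove convergence of sampled markets when the continuum market has a unique stable matching. Grigoryan (forthcoming) and Sandholtz and Tai (2026) give further conditions for convergence. Agarwal and Somaini (2018) obtain root-$n$ asymptotics under a nonsingularity condition on demand. These results concern a given limit market, whereas our bounds are uniform over type distributions and capacities. Vijaykumar (2021) proves concentration of cutoffs with many schools under a single common lottery. Peng and Garg (2024) study independent evaluation noise with a continuum of students.

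Two ideas behind our examples have precedents. Ashlagi, Kanoria and Leshno (2017) showed that a slight imbalance can transform a large one-to-one market. Chains of critical components, each of which takes a root of a perturbation, appear in branching processes (Foster and Ney, 1976) and in positive polynomial systems (Esparza, Kiefer and Luttenberger, 2010).

Section 2 describes the model. Section 3 states the results, explains the main inequalities and constructs the examples. Section 4 concludes, and the appendix contains the remaining proofs.

## 2. A College Admissions Model

### 2.1. Two-Sided Matching

There are students $i=1,\dots,n$ and colleges $j\in M=\{1,\dots,m\}$. College $j$ has a positive integer quota $q_j$. A matching assigns each student to a college or to the outside option $0$, and respects the quotas. Each student strictly orders $M\cup\{0\}$. Her *list* consists of the colleges that she prefers to $0$.

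College $j$ prefers students with higher priority $\omega_{ij}$. It finds $i$ acceptable if and only if $\omega_{ij}\ge\underline\omega_j$, where $\underline\omega_j\in[-\infty,\infty)$. A matching is *stable* if all matched pairs are mutually acceptable, and no student prefers a college that finds her acceptable and has either a vacancy or a student of lower priority.

### 2.2. Random Preferences with Idiosyncratic Priorities

We treat college characteristics as fixed, which amounts to conditioning on them. Student $i$ has a type $S_i$ in a standard Borel space. It determines $X_i$ and her preferences. Her priorities are

$$\omega_{ij}=\lambda(S_i)+\sigma\eta_{ij},\qquad\sigma>0.$$

Following Schwartz and Song, we call $\tilde S_i=(S_i,\eta_{i1},\dots,\eta_{im})$ her *quality*.

**Assumption 2.1.** The qualities $\tilde S_1,\dots,\tilde S_n$ are i.i.d., with law $Q$.

**Assumption 2.2.** Given $S_i$, the shocks $\eta_{i1},\dots,\eta_{im}$ are i.i.d. with an atomless law, which may depend on $S_i$.

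**Assumption 2.3.** Every list contains at most $L$ colleges, where $2\le L\le m$.

Taking $L=m$ leaves preferences unrestricted. The next assumption fixes the scale on which $\sigma$ is measured.

**Assumption 2.4.** For all $t\ge0$, $\mathbf P\{|\eta_{ij}|>t\mid S_i\}\le2e^{-t^2/2}$. The score $\lambda(S_i)$ has a density bounded by one.

Up to rescaling, these are the tail and anti-concentration conditions in Assumption 2.4 of Schwartz and Song. They also require $\lambda(S_i)$ to be bounded. In our lower bounds it is uniform on $[0,1]$.

### 2.3. Generation of Matching Outcomes

A *stable mechanism* is a measurable map from the qualities to a matching $(Y_1,\dots,Y_n)$ that is almost surely stable. The whole matching is observed. The functions $\tau_0,\dots,\tau_m$ in (1) are measurable and take values in $[0,1]$.

For cutoffs $P\in[-\infty,\infty)^m$, let $d(P)$ be a student's favorite element of $\{0\}\cup\{j:\omega_j\ge P_j\}$. This is a function of her quality, and we omit her index. We say that $P$ *clears* a probability measure $\nu$ on qualities if, for every $j$,

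$$P_j\ge\underline\omega_j\quad\text{and}\quad\nu\{d(P)=j\}\le q_j/n,$$

with equality in the second relation whenever $P_j>\underline\omega_j$.

Priorities are almost surely free of ties. Given a stable matching, let $P_j$ be the lowest priority admitted by $j$ if $j$ is full, and let $P_j=\underline\omega_j$ otherwise. By stability, each student is matched to her $d(P)$. Hence $P$ clears the empirical law $\hat Q$ of the qualities.

## 3. The Limits of the Law of Large Numbers

### 3.1. The Main Results

Throughout, $c$ and $C$ denote positive universal constants, and $C(m)$ denotes a constant that depends only on $m$. Their values may change between occurrences. Define

$$\kappa=L!\,(L-1)^{m-L},\qquad\rho(n,m,L)=\begin{cases}\min\{1,\ m\,n^{-1/4}\},&L=2,\\ n^{-1/(2\kappa)},&L\ge3.\end{cases}$$

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold. For every $\sigma>0$ and every stable mechanism,*

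$$\mathbf E|\hat\theta-\theta|\le C\rho(n,m,L).$$

*If $L\ge3$, then also $\mathbf P\{|\hat\theta-\theta|>t\}\le2\exp\left(-n(t/C)^{2\kappa}\right)$ for all $t>0$.*

**Theorem 3.2.** *Let $n\ge1$, $2\le L\le m$ and $\sigma\ge1$. There are a market satisfying Assumptions 2.1–2.4 and a statistic (1) such that, for every stable mechanism and every real number $a$,*

$$\mathbf P\{|\hat\theta-a|\ge c\,\rho(n,m,L)\}\ge c.$$

Let $R(n,m,L,\sigma)$ be the supremum of $\mathbf E|\hat\theta-\theta|$ over all markets satisfying Assumptions 2.1–2.4, all stable mechanisms and all statistics (1). The two theorems give the following.

**Corollary 3.1.** *Let $m$, $L$ and $\sigma\ge1$ depend on $n$. If $L=2$, then $R\to0$ if and only if $m=o(n^{1/4})$. If $L\ge3$, then $R\to0$ if and only if $\kappa=o(\ln n)$. Both conditions remain sufficient when $\sigma<1$.*

For small $\sigma$, the relevant measure of heterogeneity is

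$$s=\min\left\{1,\ \sigma\sqrt{\ln(e+\sigma\sqrt n)}\right\}.$$

**Theorem 3.3.** *For all $n\ge1$, $2\le L\le m$ and $\sigma>0$,*

$$\frac1{C(m)}\le\frac{R(n,m,L,\sigma)}{n^{-1/2}+s^{1-1/\kappa}\,n^{-1/(2\kappa)}}\le C(m).$$

*The lower bound holds in one market for all stable mechanisms. In particular, for fixed $m$, $R=O(n^{-1/2})$ if and only if $\sigma=O(n^{-1/2})$.*

### 3.2. Discussion

Consider raising the cutoffs from $P$ to $U\ge P$. For $J\subset M$ and a probability measure $\nu$ on qualities, put

$$\mathrm{Out}_\nu(J)=\nu\{d(P)\in J,\ d(U)\notin J\},\qquad\mathrm{In}_\nu(J)=\nu\{d(P)\notin J,\ d(U)\in J\}.$$

An unmatched student stays unmatched, so $\mathrm{In}_\nu(M)=0$. Write $\|\nu-\nu'\|$ for the supremum of $|\nu\{d(P)\in J\}-\nu'\{d(P)\in J\}|$ over all $P$ and $J$.

**Lemma 3.1.** *Let $P$ clear $\nu_1$, let $P'$ clear $\nu_2$, and let $U=P\vee P'$ be their coordinatewise maximum. If $\epsilon\ge\|\nu-\nu_1\|+\|\nu-\nu_2\|$, then*

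$$\mathrm{Out}_\nu(J)\le\mathrm{In}_\nu(J)+\epsilon\qquad\text{for all }J\subset M.$$

**Proof:** A college loses no demand when only the other cutoffs rise. Let $J'=\{j\in J:P'_j>P_j\}$. Since $U=P$ on $J\setminus J'$,

$$\nu\{d(U)\in J\setminus J'\}\ge\nu\{d(P)\in J\setminus J'\}.$$

For $j\in J'$ we have $U_j=P'_j>\underline\omega_j$. Therefore

$$\nu\{d(U)\in J'\}\ge\nu\{d(P')\in J'\}\ge\sum_{j\in J'}\frac{q_j}n-\|\nu-\nu_2\|\ge\nu\{d(P)\in J'\}-\epsilon.$$

Adding the two displays proves the claim. ∎

We next bound the outflows from below. Fix $P\le U$, and label the colleges so that $U_1\ge\dots\ge U_m$. Let $J_k=\{1,\dots,k\}$. Let $\ell$ be the largest label on a student's list, with $\ell=0$ for an empty list. Define the events

$$E_k=\{d(P)=k,\ \omega_k<U_k\},\qquad A_k=E_k\cap\{\ell>k\},\qquad B=\bigcup_k\left(E_k\cap\{\ell=k\}\right).$$

Then $\{d(P)\ne d(U)\}$ is the disjoint union of $B,A_1,\dots,A_{m-1}$. Put $g_k=Q(E_k\mid S)$ and $p_k=Q(\omega_k<U_k\mid S)$, so that $g_k\le p_k$.

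**Lemma 3.2.** *Suppose that Assumptions 2.2 and 2.3 hold. For $k<m$, let $r_k=\min\{k,L-1\}$. Then*

$$Q(A_k)^{r_k}\le\mathbf E\left[g_kp_k^{r_k-1}1\{\ell>k\}\right]\le\mathrm{Out}_Q(J_k),\tag{2}$$

$$Q(B)^L\le\sum_{k=1}^m\mathbf E\left[g_kp_k^{L-1}1\{\ell=k\}\right]\le\mathrm{Out}_Q(M).\tag{3}$$

**Proof:** The left inequalities follow from $g_k\le p_k$ and Jensen's inequality, applied to $g_k1\{\ell>k\}$ and to $\sum_kg_k1\{\ell=k\}$.

For the right inequalities, condition on $S$. Suppose that the student lists $k$ and at most $r-1$ other colleges in $J_k$. The event $E_k$ depends only on her priorities at $k$ and at the colleges she prefers to $k$. On $E_k$, all of these colleges reject her under $U$. Each remaining listed college $j\in J_k$ has $U_j\ge U_k$, so it rejects her independently with probability at least $p_k$. Thus

$$Q\left(E_k\cap\{d(U)\notin J_k\}\mid S\right)\ge g_kp_k^{r-1}.$$

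If $\ell>k$, one of her listed colleges lies outside $J_k$, and we may take $r=r_k$. If $\ell=k$, we take $r=L$ and note that leaving $J_k$ means becoming unmatched. ∎

To see where $\kappa$ comes from, apply Lemma 3.1 with $\nu=Q$ and define

$$u_k=\epsilon+Q(B)+\sum_{k<j<m}Q(A_j),\qquad0\le k<m.$$

A student who enters $J_k$ belongs to some $E_j$ with $j>k$. Hence

$$\mathrm{Out}_Q(J_k)\le u_k,\qquad\mathrm{Out}_Q(M)\le\epsilon.\tag{4}$$

Lemma 3.2 now gives

$$u_{m-1}\le\epsilon+\epsilon^{1/L},\qquad u_{k-1}\le u_k+u_k^{1/r_k},\qquad Q\{d(P)\ne d(U)\}\le u_0.\tag{5}$$

The orders of these roots multiply to $L\,r_1\cdots r_{m-1}=\kappa$.

Taking $\epsilon=0$ shows that any two cutoff vectors that clear $Q$ induce the same assignment almost surely. The slow rates below therefore do not arise from multiple stable matchings in the continuum market.

### 3.3. Examples

Both main lower bounds come from one family of markets. Its parameters are $h\in(0,1]$, probabilities $e_1,\dots,e_m$, and integers $r_1,\dots,r_m$ with $1\le r_k\le k$. These integers need not equal those of Lemma 3.2.

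The observed characteristic $X\in\{0,\dots,m\}$ is the student's *class*. Class $0$ lists no college, and all other students are *participants*. Class $k\ge1$ lists, in this order,

$$k,\quad1,\dots,r_k-1,\quad k+1.$$

The middle block is empty if $r_k=1$, and the last entry is omitted if $k=m$.

The score $\lambda$ is uniform on $[0,1]$ and independent of $X$. Put $y_k=-(k-1)h/(10m)$, so that $0=y_1>\dots>y_{m+1}$. A student of class $k\ge1$ with $\lambda\le h$ receives a *low draw* at each college independently with probability $e_k$. After a low draw, her priority at that college is uniform on $(y_{k+1},y_k)$. Every other draw is *high*: the shock is uniform on $(0,1)$, so the priority is positive. All these uniform variables are independent. We set $\underline\omega_j=-1$, so every student is acceptable.

Assumption 2.2 holds with $S=(X,\lambda)$. A low draw has $|\eta|\le1.1h/\sigma$, and $2e^{-t^2/2}\ge1$ for $t\le1.1$. Therefore Assumption 2.4 holds if

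$$h\le\sigma\qquad\text{or}\qquad\max_ke_k\le\exp(-h^2/\sigma^2).\tag{6}$$

The statistic counts the students of classes $1,\dots,m-1$ who miss their first choice:

$$\hat\theta=\frac1n\,\#\{i:1\le X_i<m,\ Y_i\ne X_i\}.$$

We say that the market has *gap* $\gamma$ if there are a number $a_0$ and two events with the following properties. Each event has probability at least a positive universal constant. On the first, $\hat\theta\le a_0$ in every stable matching. On the second, $\hat\theta\ge a_0+\gamma$ in every stable matching. A gap $\gamma$ implies that $\mathbf P\{|\hat\theta-a|\ge\gamma/2\}\ge c$ for every $a$ and every stable mechanism.

#### 3.3.1. A Cascade

Let $r_1=1$ and $2\le r_k\le k$ for $k\ge2$, and put $K=r_1\cdots r_m$. A student participates with probability $1/2$. A participant has class $k$ with probability $\pi_k=8^{-k}/\sum_{l=1}^m8^{-l}$. For $v\in(0,1)$, set

$$q_k=\left\lceil\frac{n\pi_k}2+2^{3-k}\sqrt n\right\rceil,\qquad e_1=\frac v{1024},\qquad e_k=\frac{v^{r_1\cdots r_{k-1}}}{32}\quad(k\ge2).$$

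**Lemma 3.3.** *There is a universal $v_0\in(0,1)$ such that the cascade has gap $chv$ whenever $v\le v_0$ and $hv^K=n^{-1/2}$.*

The idea, for $h=1$, is as follows. With probability bounded away from zero, seats are short by about $\sqrt n$. A student of class $m$ is left unmatched only after $r_m$ rejections, so absorbing the shortage takes a rejection rate near $n^{-1/(2r_m)}$. The seats lost by class $m$ are taken by students of class $m-1$, who arrive only after $r_{m-1}$ rejections. Each class thus takes one more root.

#### 3.3.2. A Ring

Let $h=1$. Let $r_k=1$ and $e_k=1$ for $k<m$, and let $r_m=2$ and $e_m=n^{-1/4}$. Thus class $k<m$ lists $(k,k+1)$, and class $m$ lists $(m,1)$.

Put $q=\lfloor n/(2m)\rfloor$. For $1\le k<m$, class $k$ has probability $q/n$ and college $k$ has quota $q$. Classes $m$ and $0$ share the remaining probability equally, and $q_m=\lceil(n-(m-1)q)/2\rceil$.

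**Lemma 3.4.** *If $n$ exceeds a universal constant and $2\le m\le n^{1/4}$, the ring has gap $c\,m\,n^{-1/4}$.*

Here only one square root is taken, but the resulting displacement passes through every college.

#### 3.3.3. The Role of Assumption 2.2

This last example adapts the familiar market with opposed preferences. Take two colleges with quotas $\lceil n/4+\sqrt n\rceil$ that find everyone acceptable. A student participates with probability $1/2$, and then lists both colleges in uniformly random order. She has one negative and one positive priority, with independent uniform magnitudes.

If the negative priority is always at her first choice, the shocks are conditionally independent but not identically distributed. If a fair coin places it, they are conditionally exchangeable but not independent.

The law of large numbers fails in both cases. With probability bounded away from zero, first-choice demand is below both quotas, and everyone gets her first choice (see Step 1 in the proof of Lemma 3.3). Also with probability bounded away from zero, participants outnumber seats. Some participant is then unmatched, so some cutoff is positive. A share of at least $1/8-o_P(1)$ of the students then miss their first choice.

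## 4. Conclusion

With conditionally i.i.d. shocks and a fixed number of colleges, the law of large numbers for stable matchings needs no limit on heterogeneity. Its uniform rate, however, deteriorates very quickly with the number of colleges once students may list three of them. No choice of stable mechanism avoids this.

These are worst-case statements. Our examples have capacities close to first-choice demand, and their shock distributions vary with the student and with $n$. We do not claim that the rates are attained in narrower models, such as homoskedastic Gaussian shocks. The examples do show that faster uniform guarantees require assumptions beyond stability and conditionally i.i.d. priorities.

## 5. Appendix: Proofs

We use three standard results. Let $\mathcal A$ be a class of events that picks out at most $\Gamma(k)$ subsets of any $k$ points, and let $\Delta=\sup_{A\in\mathcal A}|\hat Q(A)-Q(A)|$.

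**(F1)** If $\mathcal A$ has VC dimension at most $D\ge1$, then $\mathbf E\Delta\le C\sqrt{D/n}$ (Vershynin, 2018, Theorem 8.3.23). Moreover, $\mathbf P\{\Delta>\mathbf E\Delta+x/\sqrt n\}\le e^{-2x^2}$ for $x>0$ (McDiarmid, 1989).

**(F2)** With probability at least $1-8\Gamma(2n)e^{-nx^2/4}$, every $A\in\mathcal A$ satisfies both $Q(A)-\hat Q(A)\le x\,Q(A)^{1/2}$ and $\hat Q(A)-Q(A)\le x\,\hat Q(A)^{1/2}$. This is the Vapnik–Chervonenkis relative deviation bound (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**(F3)** If $Q^n(H)\ge1/2$, there is a coupling of $Q^n$ and $Q^n(\cdot\mid H)$ under which the expected number of differing coordinates is at most $\sqrt n$ (Marton, 1986; Boucheron, Lugosi and Massart, 2013, Chapter 8).

We take $\mathcal A$ to consist of the events

$$\{d(P)\in J\},\qquad\{\tau_{d(P)}(X)>t\},\qquad\{d(P)\ne0=d(U)\},\qquad\{d(P)=\ell\ne d(U)\},$$

for all $P$, $U$, $J$, $t$ and all labelings of the colleges. When $P\le U$, the last event is $B$. Each event is a pointwise limit of events with rational or infinite parameters, so the suprema are measurable.

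On $k$ given qualities, $d(P)$ takes at most $(k+1)^m$ patterns. Thus we may take $\Gamma(k)=4m^m(k+1)^{2m}$, and the VC dimension is at most $Cm^2$. By (F1),

$$\mathbf E\Delta\le Cm/\sqrt n.\tag{7}$$

Now take two independent markets, and mark the second with primes. Let $P$ and $P'$ be their cutoffs. Since $\hat\theta=\int_0^1\hat Q\{\tau_{d(P)}(X)>t\}\,dt$, we have

$$|\hat\theta-\hat\theta'|\le\Delta+\Delta'+Q\{d(P)\ne d(U)\}+Q\{d(P')\ne d(U)\},\tag{8}$$

where $U=P\vee P'$ and the cutoffs are held fixed when $Q$ is evaluated. Lemma 3.1 applies to $(P,U)$ with $\nu=Q$ and any $\epsilon\ge\Delta+\Delta'$. By symmetry it also applies to $(P',U)$.

**Proof of Theorem 3.1:**

*Case 1: $L\ge3$.* Let $\epsilon=\Delta+\Delta'$, and suppose that $\epsilon\le1$. Then every $u_k\le2$, so (5) gives $u_{m-1}\le2\epsilon^{1/L}$ and $u_{k-1}\le3u_k^{1/r_k}$. Since $r_1=1$ and $r_k\ge2$ for $k\ge2$,

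$$u_0\le3^{1+1+1/2+1/4+\cdots}\cdot2\epsilon^{1/\kappa}=54\epsilon^{1/\kappa}.$$

By (8), $|\hat\theta-\hat\theta'|\le109\epsilon^{1/\kappa}$. This bound is trivial when $\epsilon>1$. Integrating over the second market and using concavity, we obtain

$$|\hat\theta-\theta|\le109\,(\Delta+\mathbf E\Delta)^{1/\kappa}.$$

Since $\kappa\ge2^{m-1}\ge m$, we have $m^{1/\kappa}\le2$. The bound on the mean now follows from (7) and Jensen's inequality.

For $x\ge1/2$, (7) and (F1) give $\Delta+\mathbf E\Delta\le Cmx/\sqrt n$ with probability at least $1-e^{-2x^2}$. Hence

$$\mathbf P\left\{|\hat\theta-\theta|>C(x^2/n)^{1/(2\kappa)}\right\}\le2e^{-x^2}.$$

For $x<1/2$ the right side exceeds one. Solving for $x$ in terms of $t$ gives the tail bound.

*Case 2: $L=2$.* Using (7) here would lose a power of $m$, so we compare markets that share most of their students. We may assume that $m\le n^{1/4}$.

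Let $G$ be the event that every $A\in\mathcal A$ satisfies

$$Q(A)\le2\hat Q(A)+n^{-1/2}\qquad\text{and}\qquad\hat Q(A)\le2Q(A)+n^{-1/2}.$$

Apply (F2) with $x=n^{-1/4}$, and use $x\sqrt p\le(p+x^2)/2$. Since $\ln\Gamma(2n)\le Cn^{1/4}\ln n$, we get $\mathbf P(G^c)\le Cn^{-1/4}$.

Take a sample in $G$, and a second sample that differs from it in $\epsilon n$ students. Let $P$ and $P'$ be their cutoffs, and let $U=P\vee P'$. Lemma 3.1 applies with $\nu=\hat Q$, the empirical law of the first sample.

Lists have length at most two. So every student in $A_k$ leaves $J_k$, and every student who enters $J_k$ belongs to $B$. Thus $\hat Q(A_k)\le\hat Q(B)+\epsilon$, and

$$\hat Q\{d(P)\ne d(U)\}\le m\left(\hat Q(B)+\epsilon\right).$$

By (3), the definition of $G$ and Lemma 3.1,

$$Q(B)^2\le\mathrm{Out}_Q(M)\le2\,\mathrm{Out}_{\hat Q}(M)+n^{-1/2}\le2\epsilon+n^{-1/2}.$$

Using $G$ again gives $\hat Q(B)\le C(\epsilon+n^{-1/2})^{1/2}$. The same argument applies to $(P',U)$, still under $\hat Q$. Therefore

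$$|\hat\theta-\hat\theta'|\le\epsilon+\hat Q\{d(P)\ne d(P')\}\le Cm\,(\epsilon+n^{-1/2})^{1/2}.\tag{9}$$

Let $a$ be a median of $\hat\theta$. Couple the two samples by (F3) with $H=\{\hat\theta\le a\}$. Then $\hat\theta'\le a$ and $\mathbf E\epsilon\le n^{-1/2}$. By (9) and Jensen's inequality,

$$\mathbf E(\hat\theta-a)_+\le Cmn^{-1/4}+\mathbf P(G^c).$$

The choice $H=\{\hat\theta\ge a\}$ bounds $\mathbf E(a-\hat\theta)_+$ in the same way. Finally, $\mathbf E|\hat\theta-\theta|\le2\mathbf E|\hat\theta-a|$. ∎

The next two proofs share one observation about the markets of Section 3.3. Let $T$ be the number of participants and $N_k$ the size of class $k$. Let $V$ be the number of class $m$ students with low draws at every college on their list. Then the cutoffs of every stable matching satisfy

$$T-\sum_kq_k>V\quad\Longrightarrow\quad P_k>y_k\text{ for some }k.\tag{10}$$

Indeed, suppose that $P_k\le y_k$ for all $k$. A participant of class $k<m$ has priority above $y_{k+1}$ at college $k+1$, so she is matched. A high draw clears every cutoff. Hence at most $V$ participants are unmatched.

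**Proof of Lemma 3.3:** We have $\sqrt n\ge v_0^{-K}$ and $K\ge m\ge2$. By taking $v_0$ small, we may therefore assume that $n$ is large and that $m\le\sqrt n$. It follows that

$$\sum_kq_k\le n/2+9\sqrt n.$$

Also $\pi_k\le8^{1-k}$. By Chebyshev's inequality, any binomial variable $Z$ with mean at most $n\pi_k/2$ satisfies

$$\mathbf P\{Z\ge q_k\}\le\frac{\pi_k}2\,4^{k-3}\le2^{-k-4}.\tag{11}$$

*Step 1: enough seats.* By (11), with probability at least $15/16$ we have $N_k<q_k$ for every $k$. Let $F$ be the set of full colleges in a stable matching. Every student at a college in $F$ has her first choice in $F$, since otherwise she would block. Thus $\sum_{k\in F}q_k\le\sum_{k\in F}N_k$, which forces $F=\varnothing$. Everyone gets her first choice, and $\hat\theta=0$.

*Step 2: a shortage.* By the central limit theorem,

$$10\sqrt n\le T-n/2\le11\sqrt n$$

with probability at least $c$. Condition on such a value of $T$. The participants are then i.i.d. For $k\ge2$, let $Z_k$ count the participants of the following three kinds:

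- class $k$, with a high draw at college $k$;
- class $k-1$, with low draws at the first $r_{k-1}$ colleges on the list;
- a class above $k$, with a low draw at college $1$.

Our choices give $\pi_{k-1}=8\pi_k$, $e_{k-1}^{r_{k-1}}\le e_k/32$, and $e_l\le e_k$ for $l>k$. So $Z_k$ is binomial with success probability

$$\pi_k(1-he_k)+h\pi_{k-1}e_{k-1}^{r_{k-1}}+h\sum_{l>k}\pi_le_l\le\pi_k\left(1-he_k+\frac{he_k}4+\frac{he_k}7\right)\le\pi_k\left(1-\frac{he_k}2\right).$$

For small $v_0$,

$$he_k\ge\frac{hv^{K-1}}{32}=\frac1{32v\sqrt n}\ge\frac{44}{\sqrt n}.$$

Since $T\le(n/2)(1+22/\sqrt n)$, the mean of $Z_k$ is at most $n\pi_k/2$, and (11) applies.

The mean of $V$ is at most $nhe_m^{r_m}\le\sqrt n/1024$. Let $V_1$ count the class $1$ students with a low draw at college $1$. It is binomial with mean at least $2^{-12}nhv\ge2^{-12}\sqrt n$, which is large. By (11) and the inequalities of Markov and Chebyshev, with conditional probability at least $1/2$,

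$$Z_k<q_k\ \text{ for all }k\ge2,\qquad V<\sqrt n,\qquad V_1\ge2^{-13}nhv.\tag{12}$$

*Step 3: the cascade.* Suppose that (12) holds and that some stable matching has $P_1\le y_1=0$. By (10), there is a smallest $k$ with $P_k>y_k$, and $k\ge2$. College $k$ is then full. We check that $Z_k$ counts all its students.

- A class $k$ student there has priority above $y_k$, so her draw is high.
- A class $k-1$ student there was rejected by her first $r_{k-1}$ colleges. These have labels below $k$, hence nonpositive cutoffs, so all those draws are low.
- A student of a higher class ranks college $1$ above college $k$, so her draw at college $1$ is low.

No other class lists college $k$. Thus $Z_k\ge q_k$, contradicting (12).

Every stable matching therefore has $P_1>0$. All students counted by $V_1$ miss their first choice, and $\hat\theta\ge2^{-13}hv$. ∎

**Proof of Lemma 3.4:** Let $H$ be the event that $|\sum_{l=1}^k(N_l-q)|\le\sqrt n$ for all $k<m$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that an empirical distribution function errs by more than $x/\sqrt n$ by $2e^{-2x^2}$ (Massart, 1990). Hence $\mathbf P(H)\ge1-2e^{-2}$.

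Condition on values of $N_1,\dots,N_{m-1}$ in $H$. Then $N_m$ is binomial with success probability $1/2$, at least $n/3$ trials, and mean within $\sqrt n$ of $q_m$. By the central limit theorem, each of the events

$$N_m\le q_m-2\sqrt n\qquad\text{and}\qquad N_m\ge q_m+5\sqrt n$$

has conditional probability at least $c$.

Fix a stable matching. Let $O_k$ count the class $k$ students who are not at college $k$. Let $I_k$ count the students at college $k$ from another class. If $O_k>0$, college $k$ is full. Hence

$$O_k=\max\{0,\ I_k+N_k-q\},\qquad1\le k<m.$$

For $2\le k<m$, only classes $k-1$ and $k$ list college $k$, and the former always have higher priority. So $I_k=\min\{O_{k-1},q\}$.

On $H$, every sum of consecutive terms $N_l-q$ with $l<m$ is at most $2\sqrt n$ in absolute value. Unrolling the two recursions and using $0\le I_1\le q$, we get

$$|O_k-I_1|\le2\sqrt n,\qquad1\le k<m.\tag{13}$$

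*Case 1: $N_m\le q_m-2\sqrt n$.* Then $T<\sum_kq_k$. If $I_1>2\sqrt n$, then (13) and $O_m\ge I_1$ would make every college full, which is impossible. Hence $I_1\le2\sqrt n$, and

$$\hat\theta\le4(m-1)n^{-1/2}.$$

*Case 2: $N_m\ge q_m+5\sqrt n$.* Then $T-\sum_kq_k\ge4\sqrt n$ and $N_m\ge n/4$. Let $V'$ count the class $m$ students with a low draw at college $m$ and a high draw at college $1$. Given the class sizes, $V$ has mean at most $\sqrt n$, and $V'$ is binomial with mean at least $(1-n^{-1/4})n^{3/4}/4$. So with conditional probability at least $1/2$,

$$V<4\sqrt n\qquad\text{and}\qquad V'\ge n^{3/4}/5.$$

On this event, (10) gives $P_k>y_k$ for some $k$. If this holds for some $k<m$, college $k$ rejects all of class $k$. Then $O_k=N_k\ge q-2\sqrt n$, and (13) gives $I_1\ge q-4\sqrt n$. Otherwise $P_m>y_m$ and $P_1\le0$, so $I_1\ge V'$. Since $q\ge n^{3/4}/3$, in both cases $I_1\ge n^{3/4}/5$ for large $n$. By (13),

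$$\hat\theta\ge(m-1)\left(n^{-1/4}/5-2n^{-1/2}\right).$$

Comparing the two cases proves the lemma. ∎

**Proof of Theorem 3.2:** We may always add colleges that nobody lists. Also, if $X$ is a fair coin and $\tau_j(X)=X$ for all $j$, then $\hat\theta$ is a sample mean, and

$$\mathbf P\{|\hat\theta-a|\ge cn^{-1/2}\}\ge c\qquad\text{for all }a.\tag{14}$$

This settles all $n$ below any universal constant, so let $n$ be large. Take $h=1$, which satisfies (6) because $\sigma\ge1$.

For $L=2$, apply Lemma 3.4 with $\min\{m,\lfloor n^{1/4}\rfloor\}$ colleges.

For $L\ge3$, start from the cascade with $r_k=\min\{k,L-1\}$ for $k<m$ and $r_m=L$. It satisfies Assumption 2.3 and has $K=\kappa$. Simplify it in steps, as follows. If some $r_k\ge3$, lower it by one. Otherwise delete the last college, stopping when two remain.

Each step preserves Assumption 2.3 and divides $K$ by at most two. The final value is $K=2$. Since $n$ is large, there is a first cascade in this sequence for which $v=n^{-1/(2K)}\le v_0$. Either $K=\kappa$, or the preceding cascade failed this test, in which case $v>v_0^2$. In both cases $v\ge v_0^2\,n^{-1/(2\kappa)}$. Lemma 3.3 completes the proof. ∎

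**Proof of Theorem 3.3:**

*Upper bound.* We sharpen the use of Jensen's inequality in Lemma 3.2. Let $g$ be a function of $S$ with $0\le g\le p_k$. Let $r\ge1$, and put $\beta=\mathbf E[gp_k^{r-1}]$. We claim that

$$\mathbf Eg\le4^{r-1}\beta+(3s)^{1-1/r}\beta^{1/r}+2n^{-1/2}.\tag{15}$$

If $U_k=-\infty$, then $g=0$. Otherwise put $z=\sqrt{2\ln(e+\sigma\sqrt n)}$, and split the expectation into three parts.

- Where $\lambda<U_k-\sigma z$, Assumption 2.4 gives $p_k\ge1-2/e>1/4$. This yields the first term.
- The event $|\lambda-U_k|\le\sigma z$ has probability at most $\min\{1,2\sigma z\}\le3s$. Hölder's inequality and $g^r\le gp_k^{r-1}$ yield the second term.
- The remaining part is at most $2\sigma\int_z^\infty e^{-t^2/2}\,dt\le2\sigma e^{-z^2/2}\le2n^{-1/2}$.

Define $\phi_r(u)=\max\{u,\ s^{1-1/r}u^{1/r}\}$. These functions are increasing. They satisfy $\phi_r\circ\phi_{r'}=\phi_{rr'}$, and $\phi_r(bu)\le b\,\phi_r(u)$ for $b\ge1$.

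Take $\epsilon=\Delta+\Delta'+n^{-1/2}$. Apply (15) to $g_k1\{\ell=k\}$ with $r=L$, and to $g_k1\{\ell>k\}$ with $r=r_k=\min\{k,L-1\}$. By (2)–(4),

$$u_{m-1}\le C(m)\,\phi_L(\epsilon),\qquad u_{k-1}\le C(m)\,\phi_{r_k}(u_k).$$

Hence $u_0\le C(m)\,\phi_\kappa(\epsilon)$. By (8) and Jensen's inequality,

$$\mathbf E|\hat\theta-\theta|\le\mathbf E|\hat\theta-\hat\theta'|\le C(m)\left(\mathbf E\epsilon+s^{1-1/\kappa}(\mathbf E\epsilon)^{1/\kappa}\right).$$

The upper bound follows from (7).

*Lower bound.* The claimed rate equals $n^{-1/2}\left(1+(s\sqrt n)^{1-1/\kappa}\right)$. By (14), we may assume that $s\sqrt n$ exceeds a large constant depending on $m$.

Use the cascade with $K=\kappa$ from the preceding proof if $L\ge3$, and the cascade with two colleges if $L=2$. Set

$$h=s/\sqrt{2\kappa},\qquad v=(h\sqrt n)^{-1/\kappa}.$$

Then $v\le v_0$ and $hv^\kappa=n^{-1/2}$.

It remains to check (6). If $\sigma\ge1$, then $h\le\sigma$. If $\sigma<1$, then $s\ge\sigma$, and

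$$(h\sqrt n)^2=\frac{(s\sqrt n)^2}{2\kappa}\ge e+\sigma\sqrt n.$$

Therefore

$$\ln(1/v)\ge\frac{\ln(e+\sigma\sqrt n)}{2\kappa}\ge\frac{h^2}{\sigma^2}.$$

Since every $e_k\le v$, condition (6) holds. Lemma 3.3 gives the gap $chv=c\,h^{1-1/\kappa}n^{-1/(2\kappa)}$, which has the required order. ∎

## References

Agarwal, N., and P. Somaini (2018): "Demand Analysis Using Strategic Reports: An Application to a School Choice Mechanism," *Econometrica*, 86.

Ashlagi, I., Y. Kanoria, and J. D. Leshno (2017): "Unbalanced Random Matching Markets: The Stark Effect of Competition," *Journal of Political Economy*, 125.

Azevedo, E. M., and J. D. Leshno (2016): "A Supply and Demand Framework for Two-Sided Matching Markets," *Journal of Political Economy*, 124.

Boucheron, S., O. Bousquet, and G. Lugosi (2005): "Theory of Classification: A Survey of Some Recent Advances," *ESAIM: Probability and Statistics*, 9.

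Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*. Oxford University Press.

Esparza, J., S. Kiefer, and M. Luttenberger (2010): "Computing the Least Fixed Point of Positive Polynomial Systems," *SIAM Journal on Computing*, 39.

Foster, J., and P. Ney (1976): "Decomposable Critical Multi-Type Branching Processes," *Sankhyā, Series A*, 38.

Grigoryan, A. (forthcoming): "A Continuum Model as a Limit of Large Finite Matching Markets," *Theoretical Economics*.

Marton, K. (1986): "A Simple Proof of the Blowing-Up Lemma," *IEEE Transactions on Information Theory*, 32.

Massart, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18.

McDiarmid, C. (1989): "On the Method of Bounded Differences," in *Surveys in Combinatorics*. Cambridge University Press.

Peng, K., and N. Garg (2024): "Wisdom and Foolishness of Noisy Matching Markets," arXiv:2402.16771.

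Sandholtz, W., and A. Tai (2026): "Continuity of Stable Marriage Correspondences," arXiv:2610.17460.

Schwartz, J., and K. Song (2024): "The Law of Large Numbers for Large Stable Matchings," *Journal of Econometrics*, 241, 105742; arXiv:2101.00399.

Vershynin, R. (2018): *High-Dimensional Probability*. Cambridge University Press.

Vijaykumar, S. (2021): "Stability and Efficiency of Random Serial Dictatorship," arXiv:2110.07024.
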